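# A Classification of Likelihood Equivalent Tree Belief Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we determine, under a rank condition, the parametric families on which a tree belief net can be built so that the directions of its edges do not matter. The variables may take values in general spaces, and the conditional distributions need not be parametric. The answer comes from two results. First, a single reversible edge forces the marginal family to be exponential. Second, the sufficient statistic splits into independent blocks of six kinds: normal, Poisson, multinomial, gamma–Poisson, negative multinomial, and Gauss–Wishart. Every family on this list occurs and has decomposable priors, so that the posterior over tree structures is normalized by one determinant. For two real variables, the only models are the bivariate normal and Kibble's bivariate gamma.

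## 1 Introduction

Trees are among the few graphical models whose structure can be averaged out exactly. [Meilă and Jaakkola, 2000], called MJ below, showed this for probability tables. They take the likelihood as given and prove that likelihood equivalence, parameter independence and modularity force a Dirichlet prior. The posterior then factors over edges, and the Matrix tree theorem sums it. The same summation applies to Gaussian trees and to copulas with known marginals [Schwaller et al., 2015].

Before any prior is chosen, these assumptions ask something of the likelihood. The models $u\to v$ and $v\to u$, each with a freely chosen marginal and conditional, must contain the same distributions. We call such an edge *reversible*. Reversibility underlies the likelihood equivalent scores of [Heckerman et al., 1995, Geiger and Heckerman, 2002]. It is also the situation in which maximum likelihood can never tell cause from effect [Dhir et al., 2024].

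In this paper we ask which likelihoods have this property. We assume that the marginals have finitely many parameters and that all of them respond to changes at the other end of the edge. From this we derive a complete list of families. No exponential form, linearity or restriction on dimension is assumed.

Section 2 states the problem and the main theorem. Section 3 derives the exponential form, section 4 studies the symmetries that reversibility creates, and section 5 uses them to obtain the list. Section 6 describes the edges, section 7 carries out Bayesian learning with them, and section 8 concludes.

## 2 Tree models and the reversibility problem

Each variable $v$ takes values in a Polish space with a $\sigma$-finite reference measure of full support. A tree model has a *node family* $\mathcal M_v$ of densities for each variable and an *edge family* $\mathcal F_{uv}$ for each pair. The latter is a nonempty set of strictly positive joint densities with marginals in $\mathcal M_u$ and $\mathcal M_v$. The distributions with structure $E$ are

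$$T(x)=\prod_v T_v(x_v)\prod_{uv\in E}\frac{T_{uv}(x_u,x_v)}{T_u(x_u)T_v(x_v)},$$

where $T_{uv}\in\mathcal F_{uv}$ has marginals $T_u,T_v$. Until section 7 we consider one edge $uv$, and write $X,Y$ for the values at its ends.

**Assumption 1 (Regularity)** *Each node family has the form $\{p_\alpha:\alpha\in A\}$, with $A\subset\mathbb R^d$ open and connected. The density $p_\alpha(x)$ is positive, continuous in $x$ and real analytic in $\alpha$. Parameters converge if and only if their densities converge in total variation.*

**Assumption 2 (Reversibility)** *If $T\in\mathcal F_{uv}$, $p\in\mathcal M_u$ and $p'\in\mathcal M_v$, then $p(x)T(y|x)$ and $p'(y)T(x|y)$ belong to $\mathcal F_{uv}$.*

This is the strong meta Markov property of [Dawid and Lauritzen, 1993], required in both directions. Any two families satisfy it if the edge contains only independent distributions. We therefore ask that the edge transmit something.

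**Assumption 3 (Full rank at $u$)** *For some $T\in\mathcal F_{uv}$, the parameters of the densities $\int T(x|y)p'(y)\,dy$, $p'\in\mathcal M_v$, form a set with nonempty interior.*

For a one-parameter family this only says that the marginal of $u$ can be changed by changing that of $v$. For tables it says that some table has rank equal to the number of values of $u$.

**The blocks.** We call the following random vectors *blocks*.

1. A *normal* variable with known variance.
2. A *Poisson* variable.
3. The *multinomial* counts of $K$ trials, with one cell omitted.
4. A *gamma–Poisson* vector $(G,y_1,\dots,y_q)$. Here $G$ is gamma with shape $a$, and given $G$ the $y_j$ are independent Poisson with means $c_jG$.
5. A *negative multinomial* vector, which is the previous one with $G$ omitted.
6. A *Gauss–Wishart* vector $(\xi,\,Q(\xi)+S)$.

To define the last, let $J$ be a simple Euclidean Jordan algebra, with unit $e$, trace inner product, determinant $\det$ and open positive cone $J_+$ [Faraut and Korányi, 1994]. Let $U$ be a Euclidean space, possibly zero. Let $\pi$ be a linear map from $J$ to symmetric operators on $U$, with $\pi(e)=I$ and $\pi(x\circ x)=\pi(x)^2$. Define $Q:U\to J$ by

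$$\langle x,Q(\xi)\rangle=\tfrac14\langle\pi(x)\xi,\xi\rangle. \tag{1}$$

For some $x\in J_+$, the vector $\xi$ is normal with any mean and covariance $2\pi(x)^{-1}$. The variable $S$ is independent of $\xi$ and Wishart, that is,
$$\mathbb E e^{\langle\theta,S\rangle}=\big(\det x/\det(x-\theta)\big)^p,$$
for any $p\ge0$ for which such a law exists. We exclude the case $U=0$, $p=0$. This block includes the gamma, the Wishart laws, and the multivariate normal with unknown mean and covariance.

The *full family* of a random vector is the set of all its exponential tilts. Tilting a block preserves its kind and the constants $K,a,p$.

**Theorem 1** *Under assumptions 1–3, $\mathcal M_u$ is an exponential family with an open set of natural parameters. After an invertible affine change of coordinates, its sufficient statistic is a list of independent blocks.*

*Conversely, the full family of any finite list of independent blocks is the node family at both ends of an edge satisfying assumptions 1–3.*

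The closest earlier results start from an exponential form with scalar marginals. [Bar-Lev et al., 1994] classify the natural exponential families whose one-dimensional marginals are again such families. This covers our edges when each end is a one-parameter natural exponential family. [Darolles et al., 2006] classify scalar reversible chains with affine conditional cumulants. The families of [Morris, 1982] and [Casalis, 1991, 1996] overlap our list, but they are defined by a quadratic variance function. That condition is neither necessary nor sufficient here. It fails for block 6 when $U\neq0$, and it holds for the hyperbolic secant family, which is not on the list.

## 3 Reversible edges have exponential marginals

**Theorem 2** *Under assumptions 1–3 there are $\alpha_0\in A$ and a statistic $s(x)\in\mathbb R^d$ such that*
$$p_\alpha(x)=p_{\alpha_0}(x)\exp\big(\theta(\alpha)\cdot s(x)-k(\theta(\alpha))\big).$$
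*The set $\theta(A)$ is open, and $s(X)$ is not concentrated on a hyperplane.*

**Proof.** *A base point.* For points $x_0,\dots,x_j$ consider the map $\alpha\mapsto(\log p_\alpha(x_i)-\log p_\alpha(x_0))_i$. The largest rank attained by such maps is $d$. Otherwise the constant rank theorem would give a curve along which all these differences, and hence $p_\alpha$, are constant. Fix $x_0,\dots,x_d$ attaining rank $d$ and call the map $\theta(\alpha)$. By analyticity it is nonsingular on a dense open set.

Take $T$ from assumption 3, and let $f(\alpha')$ be the parameter of $\int T(x|y)p'_{\alpha'}(y)dy$. The map $f$ is continuous. The images under $f$ of closed rational balls are compact, so their boundaries are nowhere dense. By Baire's theorem there is $\alpha_0=f(\alpha_0')$ which avoids these boundaries and at which $\theta$ is nonsingular. Then $f$ maps every neighborhood of $\alpha'_0$ onto a neighborhood of $\alpha_0$. Shift $\theta$ so that $\theta(\alpha_0)=0$, and put
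$$P=p'_{\alpha_0'}(y)T(x|y),\qquad a_\alpha=p_\alpha/p_{\alpha_0},\qquad b_{\alpha'}=p'_{\alpha'}/p'_{\alpha'_0}.$$

*Rescalings.* Call a density $a(x)b(y)P$ a *rescaling*. As is known from Schrödinger's problem, a rescaling is determined by its marginals. To see it, let $P_2=a(x)b(y)P_1$ have the marginals of $P_1$. The number
$$P_i(a>c,\ b>1/c)-P_i(a\le c,\ b\le1/c)$$
depends only on the marginals. Since $P_2>P_1$ on the first event and $P_2\le P_1$ on the second, the first is null. Taking all rational $c>0$ gives $ab\le1$, so $ab=1$ almost everywhere.

Replace the first marginal of $P$ by $p_\alpha$, and then the second marginal of the result by $p'_{\alpha'}$. We get a rescaling in $\mathcal F_{uv}$ with first factor $a_\alpha$. The parameters of its marginals depend continuously on $(\alpha,\alpha')$ by Scheffé's lemma, and injectively by the uniqueness just shown. By invariance of domain they cover a neighborhood of $(\alpha_0,\alpha_0')$. The same holds with the replacements in the other order.

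So every nearby pair of marginals belongs to one rescaling. This rescaling lies in $\mathcal F_{uv}$ and is proportional to $a_\alpha b_{\alpha'}P$ for some $(\alpha,\alpha')$, which depends continuously and injectively on the marginals. By invariance of domain again, $a_\alpha b_{\alpha'}P$ is proportional to a member of $\mathcal F_{uv}$ for *all* $(\alpha,\alpha')$ near $(\alpha_0,\alpha_0')$, with marginals depending continuously on $(\alpha,\alpha')$.

*Additivity.* The first marginal of that member is proportional to $p_\alpha p_{f(\alpha')}/p_{\alpha_0}$. Hence for $\alpha_1,\alpha_2$ near $\alpha_0$ we have $a_{\alpha_1}a_{\alpha_2}\propto a_{\alpha_3}$ with $\alpha_3$ near $\alpha_0$. By continuity this holds at every $x$, so $\theta(\alpha_3)=\theta(\alpha_1)+\theta(\alpha_2)$. Thus $\log a_\alpha(x)-\log a_\alpha(x_0)$ is locally a continuous additive function of $\theta$, and equals $\theta(\alpha)\cdot s(x)$ for some $s(x)$. Analyticity extends the identity to $A$. The last two claims follow because $\alpha\mapsto p_\alpha$ is injective. ∎

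**A pair of copies.** Draw $Y$ from $P$, and draw $X,\tilde X$ independently given $Y$. Put $Z=s(X)$ and $\tilde Z=s(\tilde X)$, normalized to mean $0$ and covariance $I$. Near the origin define
$$k(\theta)=\log\mathbb Ee^{\theta\cdot Z},\qquad \tau=(\nabla k)^{-1},\qquad V(m)=\nabla^2k(\tau(m)).$$
If we tilt $X$ by a small $\theta$, then $Y$ stays in $\mathcal M_v$, and so $\tilde X$ stays in $\mathcal M_u$. This says that

$$\mathbb E[e^{\theta\cdot Z}\mid\tilde Z]=e^{\Phi(\theta)\cdot\tilde Z+\psi(\theta)}, \tag{2}$$

and the same holds with $Z,\tilde Z$ exchanged. The left side is analytic in $\theta$, so $\Phi$ and $\psi$ are analytic.

Differentiating gives $\mathbb E[\tilde Z|Z]=RZ$, where $R=\operatorname{Cov}(\mathbb E[Z|Y])$. The eigenvalues of $R$ are below 1 because $P$ is strictly positive. They are also positive. Otherwise the marginals $p_{f(\alpha')}$, which fill an open set, would have their means on a hyperplane. Computing the mean and covariance of $\tilde Z$ after a tilt of $Z$, we obtain

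$$\Phi(\tau(m))=\tau(Rm),\qquad V(Rm)=RV(m)R+\Sigma(m). \tag{3}$$

Here $\Sigma$, the expected conditional covariance, is affine in $m$, and $\Sigma(0)=I-R^2\succ0$.

Let $C$ be the closed convex hull of the support of $Z$, and $L$ the space of directions of the lines it contains.

**Lemma 3** *The projection of $Z$ on $L$ is standard normal and independent of the projection on $L^\perp$. The projections of $Z,\tilde Z$ on $L^\perp$ again satisfy (2), with eigenvalues in $(0,1)$.*

**Proof.** Conditional means lie in $C$, so $RC\subset C$ and $RL=L$. Let $\omega\in L$ be a unit eigenvector of $R$, with eigenvalue $\rho$. For every $z\in C$ the function $\Phi(\theta)\cdot z+\psi(\theta)$ is convex. Hence $\Phi(\theta)\cdot\omega$ is linear, and equals $\rho\,\theta\cdot\omega$.

By (3), $\omega\cdot\tau(Rm)=\rho\,\omega\cdot\tau(m)$. Its gradient shows that $w=V(Rm)^{-1}\omega$ satisfies $Rw=\rho V(m)^{-1}\omega$. This has two consequences. First, $\omega^TV(m)^{-1}\omega$ is unchanged by $m\mapsto Rm$, so it is constant, and so is $\omega\cdot w$. Second, (3) gives $\Sigma w=(1-\rho^2)\omega$.

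Differentiating the last equation twice along any line, we get
$$\Sigma'w+\Sigma w'=0,\qquad 2\Sigma'w'+\Sigma w''=0.$$
Therefore
$$w'^T\Sigma w'=-w^T\Sigma'w'=\tfrac12w^T\Sigma w''=\tfrac12(1-\rho^2)\,\omega\cdot w''=0.$$
So $w$ is constant and $V\omega=\omega$ near 0. This gives $k(\theta)=\frac12|\theta_L|^2+k(\theta_{L^\perp})$. Finally, $\Phi$ maps $L^\perp$ into itself. ∎

We have found the blocks of the first kind. From now on we assume that $C$ contains no line.

## 4 The symmetries of a reversible family

Consider germs at $(0,0)$ of holomorphic functions $F(\theta,m)$, with the bracket
$$\{F,F'\}=\partial_\theta F\cdot\partial_mF'-\partial_mF\cdot\partial_\theta F'.$$
Put $F^*(\theta,m)=F(\tau(m)-\theta,m)$. Since $\tau$ is a gradient, $\{F,F'\}^*=-\{F^*,F'^*\}$. Let $\mathfrak g$ be the space of germs for which both $F$ and $F^*$ are affine in $m$. Writing $F=b(\theta)\cdot m+c(\theta)$, and similarly for $F^*$, this means

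$$b(\theta)\cdot\nabla k(\theta+\eta)+c(\theta)=b^*(\eta)\cdot\nabla k(\theta+\eta)+c^*(\eta). \tag{4}$$

The space $\mathfrak g$ is closed under brackets and contains each $m_i$. It is therefore closed under $\partial/\partial\theta_i=\{\cdot,m_i\}$.

Geometrically, $\mathfrak g$ describes the infinitesimal isometries of the Kähler potential $k(\theta+\bar\theta)$. We borrow two ideas from that setting, the diastasis of [Calabi, 1953] and the invariance of positive operators [Neeb, 2000], but we prove what we use.

**Lemma 4** *The space $\mathfrak g$ is finite dimensional. It is a direct sum of spaces $\mathfrak g_\lambda$, $\lambda\in\mathbb C^d$, whose elements are $e^{\lambda\cdot\theta}$ times polynomials. It contains a real function $H$ with $H(\theta,0)=\theta^TM\theta+O(|\theta|^3)$, where $M=-\log R\succ0$.*

**Proof.** Differentiate (4) in $\eta$ at $0$. Since $\nabla^2k$ is invertible, the values and first derivatives of $b^*,c^*$ at $0$ determine $b$, and then $c$. So the dimension is finite. The $\mathfrak g_\lambda$ are the joint generalized eigenspaces of the operators $\partial/\partial\theta_i$.

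Let
$$\Delta(m,m')=k(\tau(m)+\tau(m'))-k(\tau(m))-k(\tau(m')).$$
By (2), the joint cumulant function of $(Z,\tilde Z)$ is $k(\eta+\Phi(\theta))-k(\Phi(\theta))+k(\theta)$. It is symmetric, so (3) gives $\Delta(Rm,m')=\Delta(m,Rm')$. In an eigenbasis of $R$, a monomial $m^im'^j$ can thus occur in $\Delta$ only if $\rho^i=\rho^j$, where $i,j$ are multi-indices and $\rho$ lists the eigenvalues. Hence $\Delta(R^tm,m')=\Delta(m,R^tm')$ for all $t\ge0$. The derivative at $t=0$ says that
$$H(\theta,m)=(\nabla k(\theta)-m)^T\,\nabla^2k(\theta)^{-1}M\,\nabla k(\theta)$$
satisfies $H^*=H$. ∎

In particular, the elements of $\mathfrak g$ are entire, and $\mathfrak g$ is invariant under translations of $\theta$. We call $\lambda\ne0$ a *root* if $\mathfrak g_\lambda\neq0$.

**Lemma 5** *All roots are real. The polynomials have degree at most 2 in $\theta$ for $\lambda=0$, and at most 1 for a root.*

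**Proof.** Call $F\in\mathfrak g$ *hermitian* if $F^*(\bar\theta,\bar m)=\overline{F(\theta,m)}$. These are the fixed points of an antilinear involution, so they span $\mathfrak g$. For hermitian $F$ and small $t$, solve
$$\dot\theta_t=ib(\theta_t),\qquad \dot\gamma_t=ic(\theta_t),\qquad \theta_0=\theta,\quad\gamma_0=0.$$
Do this for two small starting points $\theta,\eta$, and put $m_t=\nabla k(\theta_t+\bar\eta_t)$. By (4), the quantity $k(\theta_t+\bar\eta_t)+\gamma_t(\theta)+\overline{\gamma_t(\eta)}$ does not depend on $t$. The derivative of (4) in $\theta$ gives $\dot m_t=-i\partial_\theta F(\theta_t,m_t)$. So functions of $(\theta_t,m_t)$ evolve by the operator $i\{\cdot,F\}$.

Let $\ell$ be an affine function that is nonnegative on $C$, and let $\ell_t=e^{it\{\cdot,F\}}\ell\in\mathfrak g$. We have just seen that $\ell(m_t)=\ell_t(\theta,m_0)$. Therefore

$$\mathbb E\big[\ell_t(\theta,Z)e^{(\theta+\bar\eta)\cdot Z}\big]=\mathbb E\Big[\ell(Z)\,e^{\theta_t\cdot Z+\gamma_t(\theta)}\,\overline{e^{\eta_t\cdot Z+\gamma_t(\eta)}}\Big]. \tag{5}$$

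The right side is a positive semidefinite kernel near $0$. The left side is holomorphic in $(\theta,\bar\eta)$ on a whole tube $|\operatorname{Re}\theta|,|\operatorname{Re}\eta|<\epsilon$, and it remains positive semidefinite there. Indeed, on any relatively compact convex subdomain containing 0, it is the kernel of a bounded operator on the Bergman space. The reproducing kernels at points near $0$ span a dense subspace, so this operator is positive.

On the diagonal we get $\ell_t(\tau(m)/2+i\sigma,m)\ge0$ for all $\sigma\in\mathbb R^d$, small real $m$ and $|t|\le t_0$. Let $g(\sigma)$ be 1 plus the maximum of $|F'(i\sigma,m)|$ over $|m|\le1$ and over $F'$ in a basis of $\mathfrak g$. In the finite dimensional space $\mathfrak g$,
$$\ell_t=\ell-it\,\nabla\ell\cdot\partial_\theta F+O(t^2).$$
At the point above, the remainder is $O(t^2g(\sigma))$. Taking $t=\pm t_0g(\sigma)^{-1/2}$ shows that $\nabla\ell\cdot\partial_\theta F=O(g^{1/2})$ at that point.

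The gradients $\nabla\ell$ span $\mathbb R^d$, since $C$ contains no line. Using translation invariance and $d+1$ affinely independent values of $m$, we conclude that

$$\partial_\theta F(i\sigma,m)=O(g(\sigma)^{1/2})\qquad\text{for all }F\in\mathfrak g,\ |m|\le1. \tag{6}$$

For a root $\lambda$, some directional derivative is invertible on $\mathfrak g_\lambda$. The elements of $\mathfrak g_\lambda$ are therefore themselves $O(g^{1/2})$. If $n_0$ is the highest degree in $\mathfrak g_0$, it follows that $g=O((1+|\sigma|)^{n_0})$. A nonreal root would give exponential growth, so there is none. Finally, (6) gives $n_0-1\le n_0/2$, that is $n_0\le2$, and the elements of the root spaces are $O(1+|\sigma|)$. ∎

## 5 The classification of node families

Let $\Lambda$ be the span of the roots. Let $H_0$ be the component of $H$ in $\mathfrak g_0$, and write its quadratic part as $\theta^TB(m)\theta$. The matrix $B$ is real, symmetric and affine in $m$. On $\Lambda^\perp$ the other components of $H$ have degree at most 1, so lemma 4 gives

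$$\theta^TB(0)\theta>0\qquad\text{for }0\ne\theta\in\Lambda^\perp. \tag{7}$$

The roots will produce the discrete coordinates of $Z$, and $B$ the continuous ones. We shall use both to compute the Legendre transform $k^*$ of $k$, whose gradient is $\tau$.

**Counts and scales.** Choose a basis $\lambda_1,\dots,\lambda_q$ of $\Lambda$ made of roots. Each $\mathfrak g_{\lambda_j}$ contains an eigenvector $e^{\lambda_j\cdot\theta}r(m)$ with $r\ne0$ real and affine. By the definition of $\mathfrak g$, the function $e^{\lambda_j\cdot\tau(m)}r(m)$ is affine too. These two affine functions are not proportional, and their ratio is finite and nonzero near $0$, so neither vanishes there. Hence

$$\lambda_j\cdot\tau(m)=\sum_i\varepsilon_{ij}\log|\ell_i(m)|+\text{const}. \tag{8}$$

The $\ell_i$ are nonconstant, pairwise nonproportional affine functions. Each column of $\varepsilon$ has at most one $+1$, at most one $-1$, and zeros elsewhere. No row is zero.

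Differentiating, we find
$$\lambda_j^TV^{-1}\lambda_{j'}=\sum_i\varepsilon_{ij}\,\partial_{\lambda_{j'}}\ell_i\,/\,\ell_i.$$
This matrix is symmetric, and the functions $1/\ell_i$ are linearly independent. So the vector $(\partial_{\lambda_j}\ell_i)_j$ is a multiple of row $i$ of $\varepsilon$. If the multiple is zero we call $\ell_i$ a *scale*. Otherwise we call it a *count*, and normalize it so that $\partial_{\lambda_j}\ell_i=\varepsilon_{ij}$. The matrix is also nonsingular, so the rows of the counts have rank $q$.

Form a graph on the counts and one extra *ground* vertex. Column $j$ gives an edge between the counts where it is nonzero, or an edge to the ground if there is only one such count. The incidence matrix has independent columns, so the graph is a forest. Deleting the ground splits the counts into connected *groups*, each with at most one edge to the ground. There are three cases.

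- The group has no such edge. We call it *closed*.
- The column of that edge has a second nonzero entry, in the row of a scale. We say the group is *attached* to this scale.
- That column has no second nonzero entry. We call the group *free*.

**Lemma 6** *$B$ is constant along $\Lambda$, and $B\tau$ is affine. For a count, $B\nabla\ell_i=0$. For a scale, $B\nabla\ell_i$ is $\ell_i$ times a constant vector.*

**Proof.** A directional derivative of $H_0$ has the form $F=\theta\cdot f(m)+c(m)$, where $f=2B\omega$ and $\omega$ is arbitrary. Since $F^*$ is affine in $m$, so is $\tau\cdot f$. Bracketing $e^{\lambda_j\cdot\theta}r$ twice with $F$ gives the quadratic term $e^{\lambda_j\cdot\theta}(\theta\cdot\partial_{\lambda_j}f)^2r$. By lemma 5, $\partial_{\lambda_j}f=0$.

Now differentiate $B\tau$ along $\lambda_j$. By (8), the rational function $\sum_i\varepsilon_{ij}B\nabla\ell_i/\ell_i$ is constant. Its terms have distinct polar hyperplanes, so each $\ell_i$ divides $B\nabla\ell_i$. A count varies along $\Lambda$ while $B$ does not, so for a count the quotient is zero. ∎

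The sum of a closed group has its gradient in $\Lambda^\perp$ and in the kernel of $B$. By (7) this sum is a constant $K$. Omitting one count from each closed group leaves $q$ counts. Together with coordinates $m''$ on $\mathbb R^d/\Lambda$, they are affine coordinates on $\mathbb R^d$.

For a scale $\ell_i$, let $n_i$ be the sum of the counts attached to it, so that $\partial_{\lambda_j}n_i=-\varepsilon_{ij}$. Integrating (8) gives

$$k^*=\sum_{\text{counts}}\ell_i\log|\ell_i|-\sum_{\text{scales}}n_i\log|\ell_i|+h(m'')+\text{affine} \tag{9}$$

for some function $h$, which remains to be found.

**A Jordan algebra.** Let $\mathcal A$ be the space of affine functions of $m''$, with the commutative product
$$f\circ f'=\nabla f^TB\,\nabla f'.$$
Constants multiply everything to zero. By (7), $f\circ f>0$ near $m=0$ for every nonconstant $f$. Write $D_f$ for differentiation along the vector field $B\nabla f$. By lemma 6 and (9),

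$$D_fh\in\mathcal A\qquad\text{for all }f\in\mathcal A. \tag{10}$$

The next step follows the classical link between quadratic vector fields and Jordan algebras [Koecher, 1967].

**Lemma 7** *$\mathcal A$ is a Jordan algebra.*

**Proof.** The form $\theta^TB\theta$ involves only $m''$ and the dual coordinates $\theta''$. Identify $\theta''$ with $t=\theta''\cdot m''\in\mathcal A$. A function that is polynomial in $\theta''$ and affine in $m''$ becomes a map $P(t)\in\mathcal A$, and the bracket becomes $dP[P']-dP'[P]$. The form itself becomes $t^2$.

By lemma 5, $\{H_0,\{H_0,\partial H_0\}\}$ has no cubic part, for any directional derivative $\partial$. So $\{t^2,\{t^2,f\circ t\}\}=0$ for every $f$. The inner bracket is $2t\circ(t\circ f)-t^2\circ f$. With $L_j$ denoting multiplication by $t^j$, the outer one gives
$$L_3=L_2L_1+2L_1L_2-2L_1^3.$$
Applied to $t$, this says $t\circ t^3=t^2\circ t^2$. Differentiating that identity,
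$$L_3+L_1L_2+2L_1^3=4L_2L_1.$$
The two displayed equations give $L_1L_2=L_2L_1$, which is the Jordan identity. ∎

We use the following facts about finite dimensional real Jordan algebras [Jacobson, 1968, Faraut and Korányi, 1994].

- Powers of a single element associate.
- The algebra is the direct sum of its largest nil ideal and a semisimple subalgebra, which has a unit.
- A unital algebra in which no sum of squares of nonzero elements vanishes is a product of simple Euclidean ones.
- Multiplication by an idempotent has eigenspaces $\mathcal A_0,\mathcal A_{1/2},\mathcal A_1$ that span the algebra. The outer two are subalgebras with zero product, and each multiplies $\mathcal A_{1/2}$ into itself.

Each scale spans an ideal and has nonzero square. Normalize it to be idempotent, and hence positive. Distinct scales have zero product, and $\mathcal A$ is the direct sum of their spans and their common annihilator. Decomposing the latter, we write $\mathcal A=J\oplus\mathcal N$, with $\mathcal N$ the nil ideal and each scale spanning a simple factor of $J$. The constants lie in $\mathcal N$, so $J$ is Euclidean. Let $e$ be its unit.

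Every $f\in\mathcal N$ has a constant square. Otherwise some power $t$ of $f$ would have $t^2$ nonconstant and $t^4$ constant. Then $t^3\circ t^3=t^2\circ t^4=0$, so $t^3$ would be constant. This would give $t^2\circ t^2=t\circ t^3=0$, a contradiction. By polarization, all products within $\mathcal N$ are constants, which lie in $\mathcal N_0$ for the idempotent $e$. It follows that $\mathcal N_1=0$ and $\mathcal N_0\circ\mathcal N_{1/2}=0$, and that $\circ$ is an inner product on $U=\mathcal N_{1/2}$.

For $x\in J$ and $f\in U$ put $\pi(x)f=2x\circ f$. The linearized Jordan identity reads
$$\sum((a\circ b)\circ d)\circ c=\sum(a\circ b)\circ(d\circ c),$$
summed over cyclic permutations of $a,b,c$. With $(a,b,c,d)=(x,x,f,e)$ it gives $\pi(x\circ x)=\pi(x)^2$. With $(e,x,f,f')$ it shows that $\pi(x)$ is symmetric. Define $Q$ by (1).

**The function $h$.** Define coordinates $w\in J$ and $\xi\in U$ by $x(m)=\langle x,w\rangle$ and $f(m)=\langle f,\xi\rangle$. Complete them with an orthonormal basis $\zeta$ of $\mathcal N_0$ modulo constants. Put $y=w-Q(\xi)$. In the coordinates $(y,\xi,\zeta)$ the product rules give
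$$D_{\zeta_i}=\partial_{\zeta_i},\qquad D_f=\langle f,\partial_\xi\rangle,\qquad D_x=\langle x\circ y,\partial_y\rangle+\tfrac12\langle\pi(x)\xi,\partial_\xi\rangle .$$

On $\mathcal A$ the operator $D_e$ is diagonalizable, with eigenvalues in $\{0,\frac12,1\}$ and kernel $\mathcal N_0$. By (10) we may subtract an affine function from $h$ so that $D_eh\in\mathcal N_0$. We now apply (10) three times.

- For $f\in U$, $D_e(D_fh)=-\frac12D_fh$. Hence $D_fh=0$.
- $D_e(D_{\zeta_i}h)$ is constant. Hence $D_{\zeta_i}h\in\mathcal N_0$.
- For $x\in J$, $D_e(D_xh)=0$. Hence $D_xh\in\mathcal N_0$.

So $h$ is a quadratic in $\zeta$ plus a function $h_1(y)$, and each $D_xh_1$ is constant. That is, $y\circ\nabla h_1=-c$ for a fixed $c\in J$.

All commutators of the fields $D_x$ annihilate $h_1$. If $\delta$ is a commutator of two multiplications in $J$, then $\delta$ is a derivation, and $D_{\delta z}$ acts on functions of $y$ as a double commutator. Thus $\langle\delta z,c\rangle=0$ for all $z$. Since $\delta$ is skew, $\delta c=0$, which means that $c$ is central. So $c=\sum_ja_je_j$, where the $e_j$ are the units of the simple factors.

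For $x\ne0$, the form $B$ evaluated on the gradient of $\langle x,y\rangle$ is $\langle x\circ x,y\rangle$, and it is positive. So $y$ lies in the positive cone and multiplication by $y$ is invertible. We conclude that

$$h=-\sum_ja_j\log\det\big(w_j-Q_j(\xi_j)\big)+\text{quadratic}(\zeta)+\text{affine}, \tag{11}$$

where $\xi_j=\pi(e_j)\xi$. For the factor spanned by a scale, $\xi_j=0$.

**Reading off the blocks.** By (9) and (11), $k^*$ is a sum of functions of disjoint sets of affine coordinates. The same is then true of $k$, so the corresponding parts of $Z$ are independent. Affine terms in $k^*$ only tilt the distribution. Each summand has a positive definite Hessian, and we identify it by its Legendre transform.

A quadratic gives normal blocks. A free count contributes $\ell\log|\ell|$, so $\ell>0$ and the coordinate is Poisson.

For a closed group, the form $\operatorname{diag}(1/\ell_i)$ is positive on vectors with zero sum. So at most one count is negative. If $\ell_0<0$, the test vector $(-\sum_{j\ge1}\ell_j,\ell_1,\ell_2,\dots)$ shows that $K<0$. Omit the negative count, or any count if all are positive. The others have Laplace transform
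$$\Big(1+\sum_j\ell_j(0)(e^{\theta_j}-1)/K\Big)^K.$$
For $K<0$ this is negative multinomial. For $K>0$ the transform of one coordinate has no real singularity, so it is entire. Then $K$ is an integer and the block is multinomial.

A scale $G$ and the counts attached to it contribute
$$\sum_j\ell_j\log|\ell_j|-\Big(a+\sum_j\ell_j\Big)\log G.$$
The Hessian has diagonal block $\operatorname{diag}(1/\ell_j)$ and Schur complement $a/G^2$, so $\ell_j>0$ and $a>0$. Up to a tilt the transform is $(-\theta_0-\sum_je^{\theta_j})^{-a}$, which is gamma–Poisson.

Finally, consider any other simple factor, and drop the index $j$. Up to a tilt, the transform of $(w,\xi)$ is
$$\det(-\theta)^{-a}e^{\langle\pi(-\theta)^{-1}\chi,\chi\rangle}\ \propto\ \det(-\theta)^{-p}\int_U e^{\langle\theta,Q(\xi)\rangle+\langle\chi,\xi\rangle}d\xi .$$
Here $p=a-\dim U/(2\operatorname{rank}J)$, because the operator $\pi(x)$ has determinant $(\det x)^{\dim U/\operatorname{rank}J}$. Invert the transform in $\chi$ for each $\theta$. We find that $\xi$ is normal and that, given $\xi$, the variable $w-Q(\xi)$ has a fixed Wishart transform. This is a Gauss–Wishart block, and the first half of theorem 1 is proved. ∎

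## 6 Reversible edges

**Every block occurs.** For each block we give a measure on pairs that is equivalent to the product of two copies of the block's distribution. Let $k$ be the block's cumulant function. For every $\eta$ that occurs in the domain of the Laplace transform of this measure, and for all $\theta$, the transform will equal

$$\exp\big(k(\theta+\varphi(\eta))+\psi(\eta)\big), \tag{12}$$

with $\varphi$ a local diffeomorphism. The same will hold with $\theta,\eta$ exchanged.

Take $\mathcal F_{uv}$ to be all normalized tilts of this measure. Changing $\theta$ leaves $T(y|x)$ fixed and moves the first marginal through the full family. Assumptions 2 and 3 follow, and assumption 1 is standard for exponential families. Lists of blocks are handled by taking products.

For the first five kinds the couplings are of classical type; see [Bar-Lev et al., 1994, Griffiths, 2015].

| Block | Joint Laplace transform | Condition |
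|---|---|---|
| 1 | $\exp(\theta^2/2+\eta^2/2+c\theta\eta)$ | $0<c^2<1$ |
| 2 | $\exp(e^\theta+e^\eta+ce^{\theta+\eta})$ | $c>0$ |
| 3 | $\big(\sum_{i,j\ge0}c_{ij}e^{\theta_i+\eta_j}\big)^K$, with $\theta_0=\eta_0=0$ | $c_{ij}>0$, $c$ nonsingular |
| 4 | $\big(\delta(\theta)\delta(\eta)-c_0-\sum_{j\ge1}c_je^{\theta_j+\eta_j}\big)^{-a}$ | $c_j>0$ |
| 5 | as for block 4, with $\theta_0=\eta_0=-1$ and $c_0=0$ | $c_j>0$ for $j\ge1$ |

Here $\delta(\theta)=-\theta_0-\sum_{j\ge1}e^{\theta_j}$. The form (12) is seen by collecting the terms in $\theta$. In rows 2, 4 and 5, expansion in powers of $c$ gives a sum of positive measures. The first is equivalent to the product measure and the others are absolutely continuous with respect to it.

For block 6, let $\nu_p$ be the measure with transform $\det(-\eta)^{-p}$. We use the Bessel kernel $\kappa=\sum_{\mathbf m}K_{\mathbf m}/(p)_{\mathbf m}$, summed over partitions with $(p)_{\mathbf m}\neq0$ [Faraut and Korányi, 1994, chapters XI and XV]. On the support of $\nu_p$ it is symmetric, at least 1, and satisfies
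$$\int\kappa(S,\tilde S)\,e^{\langle\eta,\tilde S\rangle}\nu_p(d\tilde S)=\det(-\eta)^{-p}e^{-\langle\eta^{-1},S\rangle},\qquad-\eta\in J_+ .$$
Take the measure $e^{\langle\xi,\tilde\xi\rangle/2}\kappa(S,\tilde S)\,d\xi\,d\tilde\xi\,\nu_p(dS)\nu_p(d\tilde S)$. The Gaussian integral over $\tilde\xi$ supplies the matching factor $e^{-\langle\eta^{-1},Q(\xi)\rangle}$. So (12) holds with $\varphi(\eta,\chi)=(-\eta^{-1},\pi(-\eta)^{-1}\chi)$. This completes the proof of theorem 1. ∎

**The conditionals are parametric too.** Suppose the edge has full rank at both ends, with statistics $s(X)$ and $t(Y)$. Take any $T\in\mathcal F_{uv}$, and let $k_u,k_v$ be the cumulant functions under $T$. As in (2), reversibility makes $\log\mathbb E[e^{\eta\cdot t}|X]$ affine in $s$ and $\log\mathbb E[e^{\theta\cdot s}|Y]$ affine in $t$. In particular $\mathbb E[s|Y]$ is the linear regression on $t$. Hence

$$\begin{aligned}\log\mathbb Ee^{\theta\cdot s+\eta\cdot t}&=k_u(\theta+\varphi(\eta))-k_u(\varphi(\eta))+k_v(\eta),\\ \nabla k_u(\varphi(\eta))&=\mathbb Es+\operatorname{Cov}(s,t)\operatorname{Cov}(t)^{-1}\big(\nabla k_v(\eta)-\mathbb Et\big).\end{aligned} \tag{13}$$

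The joint law of $(s,t)$ is thus determined by its means and cross-covariance.

**Corollary 8** *Let $u,v$ take values in real intervals, with Lebesgue densities that are $C^1$ in the variable. Let assumptions 1–3 hold at both ends. Then there are real sufficient statistics $h_u,h_v$ for the node families such that $(h_u(X),h_v(Y))$ is either bivariate normal for every $T$, or for every $T$ has the bivariate gamma law of [Kibble, 1941], with transform $(1-b_1\theta-b_2\eta+b_3\theta\eta)^{-a}$.*

**Proof.** The law of $s$ is carried by a $C^1$ curve that is dense in its support. So it has no count coordinates, and consists of one block with one-dimensional support. The possibilities are a gamma variable, a normal $x$, or $(x,x^2)$ with $x$ normal. Full rank in both directions gives $\dim s=\dim t$.

Suppose $s=(x,x^2)$ and $t=(y,y^2)$. Under every small tilt of $s$, the quantities $\mathbb E[x|y]$, $\mathbb E[x^2|y]$ and $\operatorname{Var}(x|y)$ are at most quadratic in $y$. So the first is affine, and therefore $\log\mathbb E[e^{\theta x}|y]$ is affine in $y$. The same conclusion is immediate if $t=y$ is normal and $s=x$ is scalar.

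In both cases, convexity in $\theta$ for all real $y$ makes the coefficient of $y$ linear in $\theta$. So $x=by+\epsilon$ with $\epsilon$ independent of $y$. Some $T$ has $b\ne0$, so $x$ is not gamma. Thus $x$ is normal, and by its cumulants so is $\epsilon$.

If both are gamma, with shapes $a,a'$, vary the mean $m'$ of $t$. The law of total variance gives $(bm'+b_0)^2/a=b^2m'^2/a'+\text{affine}$. Taking $T$ with $b\neq0$ shows $a=a'$, and (13) gives the stated transform. ∎

## 7 Bayesian learning with reversible edges

We return to $n$ variables and a set $\mathcal D$ of $N$ complete independent observations. Call a parameter prior *decomposable* if it has three properties. The root marginal and the conditionals on different edges are independent. The prior of a conditional does not depend on the rest of the structure. The induced law of $T$ does not depend on the root. These are the assumptions of MJ without independence across parent values, which has no analogue here.

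**Theorem 9** *Let each $\mathcal M_v$ be the full family of a list of blocks, and let every edge be reversible. Fix $N'>0$ and a mean $m_v$ from each family. Then there is a decomposable prior under which the natural parameter of each $T_v$ has density proportional to $e^{N'(\theta\cdot m_v-k_v(\theta))}$. For the spanning tree prior $P_0(E)\propto\prod_{uv\in E}\beta_{uv}$,*

$$P(E|\mathcal D)\propto\prod_{uv\in E}\beta_{uv}W_{uv},\qquad W_{uv}=\frac{P(\mathcal D_{uv})}{P(\mathcal D_u)P(\mathcal D_v)}, \tag{14}$$

*where the three factors are marginal likelihoods under the edge and node priors. Given the $W_{uv}$, the normalization constant takes $\mathcal O(n^3)$ operations.*

**Proof.** Fix $T\in\mathcal F_{uv}$. Let $\mathcal K(\theta,\eta)$ be the joint cumulant function of $(s,t)$, let $\Omega$ be the interior of its domain, and let $\Omega'$ be the projection of $\Omega$ on $\eta$. The function $\log\mathbb E[e^{\eta\cdot t}|X]$ is analytic on the convex set $\Omega'$. It is affine in $s$ for small $\eta$, hence for all $\eta\in\Omega'$. So $\mathcal K=k_u(\theta+\varphi(\eta))+\psi(\eta)$.

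The natural parameter space $\Theta_u$ of a list of blocks is open. Therefore $(\theta,\eta)\mapsto(\theta+\varphi(\eta),\eta)$ maps $\Omega$ onto $\Theta_u\times\Omega'$, with Jacobian 1. The first coordinate gives the marginal of the tilted distribution and the second its conditional. A move in $\theta$ alone thus replaces a marginal, and likewise for $\eta$. Every point of $\Omega$ is reached from 0 by finitely many such moves, so all these tilts lie in $\mathcal F_{uv}$.

Draw $T$ from any distribution on $\mathcal F_{uv}$. Then tilt it by $(\theta,\eta)\in\Omega$, drawn with density proportional to
$$\exp N'\big(\theta\cdot m_u+\eta\cdot m_v-\mathcal K(\theta,\eta)\big).$$
Such a density is integrable whenever $(m_u,m_v)$ is interior to the convex support [Diaconis and Ylvisaker, 1979], and this holds because $T$ is positive. In the new coordinates it factors into the stated density on $\Theta_u$ and a function of $(T,\eta)$. So the marginal of $u$ has the stated prior and is independent of the conditional. The same holds for $v$.

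On a tree, draw the root marginal and the conditionals independently from these priors. Moving the root across one edge leaves the law of that edge unchanged, and does not affect the other conditionals. So the prior is decomposable. The rest is as in MJ and [Schwaller et al., 2015]. Independence gives $P(\mathcal D|E)=\prod_vP(\mathcal D_v)\prod_{uv\in E}W_{uv}$, and by the Matrix tree theorem the sum over $E$ is a determinant of order $n-1$. ∎

**Poisson trees.** For unbounded counts there is a decomposable prior with explicit weights. The edges in row 2 of the table have the form $X=A_u+A_{uv}$, $Y=A_v+A_{uv}$, with independent Poisson terms. The resulting trees are those of [Côté et al., 2024].

Give the three means independent gamma priors with rate $N'$ and positive shapes $a_{uv}$, $a_u-a_{uv}$ and $a_v-a_{uv}$. The mean of $X$ is then gamma with shape $a_u$. It is independent of the fraction contributed by $A_{uv}$ and of the mean of $A_v$, and these two determine the conditional. Put $N_u=\sum_tx_u^t$ and
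$$g(a,j)=\frac{\Gamma(a+j)\,N'^a}{\Gamma(a)\,(N'+N)^{a+j}},\qquad \sum_jc_jz^j=\prod_{t=1}^N\ \sum_{i=0}^{\min(x_u^t,x_v^t)}\frac{z^i}{i!\,(x_u^t-i)!\,(x_v^t-i)!}.$$
Summing over the shared counts and integrating the means, we get $P(\mathcal D_u)=g(a_u,N_u)/\prod_tx_u^t!$ and
$$P(\mathcal D_{uv})=\sum_jc_j\,g(a_{uv},j)\,g(a_u-a_{uv},N_u-j)\,g(a_v-a_{uv},N_v-j).$$
The exact posterior over all structures thus takes $\mathcal O(n^2(N+\max_uN_u)^2+n^3)$ operations.

## 8 Discussion

MJ found that likelihood equivalence and parameter independence leave little freedom in the prior. We have shown that they also leave little freedom in the likelihood. One reversible edge of full rank forces an exponential family built from six kinds of blocks, and each kind supports Bayesian averaging over trees.

Read in the opposite direction, the theorem is a general statement about causal direction. For a regular family off the list, no choice of positive conditionals with full rank makes the two orientations describe the same set of distributions.

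Three limits should be noted. We have not classified edges that transmit only some of the parameters of a variable. Theorem 9 constructs decomposable priors but does not show that there are no others. And the weights $W_{uv}$, which involve only two variables each, may in general need numerical integration.
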